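# A Short Proof of the Equilibrium Theorem for Day-ahead Bidding with Load Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yi, Chen, Wu and Xu studied $N$ utilities that buy electricity a day ahead and settle their mismatches at a spot price determined by the total mismatch. For independent symmetric unimodal prediction errors and a symmetric piece-wise linear price, they showed that bidding the prediction is the only pure Nash equilibrium, minimizes the social cost, and is $(0,N-1)$ fault immune. We give a short self-contained proof of this theorem and of its extensions to nonlinear prices, non-negatively correlated Gaussian errors, and bidding curves. One reflection identity gives all the monotonicity statements, and uniqueness follows by adding up the utilities' deviation inequalities. Throughout, expected costs are finite and the spot premium is an odd non-decreasing function of the total mismatch. Fault immunity also assumes that the premium is concave for shortages. Uniqueness assumes that, for shortages, it is either convex with positive initial slope, or concave and positive. The second alternative goes beyond the original result.

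## I. Introduction

A utility in a deregulated electricity market pays for its load in two stages.

- **Day-ahead market.** It buys a quantity based on a prediction of its net load.
- **Real-time market.** It buys the shortfall or sells the surplus at a spot price, which rises with the shortage of the whole market.

A utility may bias its purchase to profit from the gap between the two prices, and its bias changes the spot price for everyone. Zhao, Yi, Chen, Wu and Xu [1] proved that, under symmetry assumptions on errors and prices, no such bias survives in equilibrium. This paper gives a simpler proof.

### A. Related Work

The model and the main theorem come from [1], which takes the notion of fault immunity from [2]. The uniqueness proof in [1] confines each best response to an open interval, using estimates at both endpoints, and then evaluates a determinant. The best responses are analyzed separately for linear prices, convex prices and Gaussian errors. The Gaussian case uses error-function integrals and a further argument for perfect correlation.

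The closest earlier argument is that of Khazaei and Zhao [3], for renewable producers facing a two-level imbalance price. They add the first-order conditions to identify the total commitment at equilibrium, and then find the individual commitments. We follow the same two-step plan, with finite deviations in place of first-order conditions.

Adding equilibrium conditions is a standard device in aggregative games [4] and in bounds on the price of anarchy [5]. Martimort and Stole [6] exploit the fact that each player of an aggregative game can choose the aggregate, as we do in (4) below. Our probabilistic tool is the one-dimensional case of Anderson's inequality [7]. We prove it by the classical reflection, which also appears repeatedly in [1].

### B. Contributions

We prove the existence, uniqueness, efficiency and robustness statements of [1, Theorems 3–9], including the strict inequalities, without using any result of [1]. Three observations shorten the proof.

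- A utility can always cancel the expected total mismatch, and its cost then does not depend on the other bids. Adding these $N$ deviations shows that every equilibrium is efficient. Adding $N$ small deviations then gives uniqueness. No best response has to be located.
- Each cost whose monotonicity we need comes from averaging an even function that is monotone in $|x|$. One lemma therefore covers existence, efficiency and robustness.
- Linear regression reduces Gaussian errors to a market with a single utility.

The argument also gives uniqueness for positive concave premiums, and it allows nonlinear prices together with correlated Gaussian errors.

Sec. II sets up the game. Sec. III treats independent errors, and Sec. IV treats Gaussian errors and bidding curves. Appendix A matches our statements with those of [1], and Appendix B contains the proofs.

## II. Problem Formulation

### A. Bids and Load Mismatch

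Utility $i$ has net load $D_i$, which is treated as a positive constant as in [1]. It predicts $D_i+\epsilon_i$ and buys $D_i+\epsilon_i-\mu_i$, where $\mu_i\in\mathbb R$ is its strategy. Put

$$X_i\triangleq-\epsilon_i,\qquad S\triangleq\sum_i X_i,\qquad m\triangleq\sum_i\mu_i .$$

The mismatch of utility $i$ is $\mu_i+X_i$, and that of the market is $m+S$. The errors have zero mean and finite variance, and the vectors $(X_i)$ and $(-X_i)$ have the same law. The last property holds in both error models considered below.

### B. Spot Pricing Model

Let $p_d>0$ be the day-ahead price. At total mismatch $x$ the spot price is $p_d+g(x)$, where the *premium* is

$$g(x)=p(x)+b\,p_d\operatorname{sgn}x,\qquad p\text{ odd and non-decreasing},\quad b\ge0. \tag{1}$$

This is the general model of [1], with $b=(b_1-b_2)/2$. We will refer to three conditions.

- **Positive:** $g>0$ on $(0,\infty)$. This holds if $b>0$ or if $p$ is strictly increasing.
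- **Convex:** $g$ is convex on $(0,\infty)$, and its slope there is at least some $a>0$. Such a premium is positive.
- **Concave:** $g$ is concave on $(0,\infty)$.

The piece-wise linear model of [1] has $p(x)=a_1p_dx$ with $a_1>0$, and $b>0$. It satisfies all three conditions.

### C. Costs and the Bidding Game

So that costs are defined, we assume $\mathbb E[(1+|X_i|)\,|g(t+S)|]<\infty$ for all $i$ and $t$. This is automatic for concave premiums, which grow at most linearly. Define

$$G(t)\triangleq\mathbb E\,g(t+S),\qquad H_i(t)\triangleq\mathbb E[X_i\,g(t+S)].$$

By symmetry, $G$ is odd and $H_i$ is even. The expected per-unit cost of utility $i$ is $p_d+c_i/D_i$, where

$$c_i\triangleq\mathbb E[(\mu_i+X_i)\,g(m+S)]=\mu_iG(m)+H_i(m). \tag{2}$$

The social cost is $p_d+W(m)/\sum_iD_i$, where $W(m)=\sum_ic_i$. That is,

$$W(t)\triangleq\mathbb E[(t+S)\,g(t+S)]=tG(t)+\sum_iH_i(t). \tag{3}$$

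A profile $\boldsymbol\mu$ is an *equilibrium* if no utility can lower its $c_i$ by changing $\mu_i$ alone. Only pure strategies are considered. If all other utilities bid their predictions and utility $i$ plays $t$, then $c_i$ equals

$$V_i(t)\triangleq tG(t)+H_i(t).$$

## III. Main Results: Equilibrium with Independent Errors

In this section the errors are independent and symmetric unimodal, and $g$ is any premium of the form (1).

### A. Error Distributions and the Shape of the Costs

**Definition 1.** A random variable is *symmetric unimodal* if it has an even density that is non-increasing on $[0,\infty)$. It is *strictly unimodal* if that density is strictly decreasing on $[0,\infty)$, which [1] calls strictly central dominant. A *bowl* is an even function $\mathbb R\to\mathbb R$ that is non-decreasing on $[0,\infty)$. A bowl is *strict* if it is strictly increasing there.

**Lemma 1.** *Let $u$ be a bowl. Let $Z$ be a sum of finitely many (possibly no) independent symmetric unimodal variables, with $\mathbb E|u(t+Z)|<\infty$ for all $t$. Then $t\mapsto\mathbb E\,u(t+Z)$ is a bowl. It is strict if $u$ is strict. It is also strict if $u$ is not constant on $(0,\infty)$ and some summand is strictly unimodal.*

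**Lemma 2.**

1. *$V_i$ and $W$ are bowls. If $g$ is positive, they are strict, and $G>0$ on $(0,\infty)$.*
2. *If $g$ is concave, then $-H_i$ is a bowl. It is strict if, in addition, either $g$ is strictly concave on $(0,\infty)$, or $b>0$ and some error is strictly unimodal.*

### B. Existence and Uniqueness

**Theorem 1.** *Let the errors be independent and symmetric unimodal.*

1. *If $\sum_{j\ne i}\mu_j=0$, the cost of utility $i$ is non-decreasing in $|\mu_i|$, and strictly increasing if $g$ is positive. Hence $\boldsymbol\mu=\mathbf0$ is an equilibrium.*
2. *If $g$ is convex, or concave and positive, there is no other equilibrium.*

*Remark.* The expected premium vanishes when $m=0$. So utility $i$ can secure the cost $H_i(0)$ by balancing the market, whatever the others bid. These guarantees add up to the social optimum $W(0)$, which forces $m=0$ at equilibrium. A utility with $\mu_i\neq0$ could then move the price in its own favor by slightly reducing its bias.

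### C. Efficiency and Robustness

**Theorem 2.** *Let the errors be independent and symmetric unimodal.*

1. *The social cost depends only on $|m|$. It is non-decreasing in $|m|$, and strictly increasing if $g$ is positive. Hence $\boldsymbol\mu=\mathbf0$ minimizes it.*
2. *Let $g$ be concave and $\mu_j=0$. The cost of utility $j$ is non-increasing in $|m|$, and strictly decreasing under either extra condition of Lemma 2(2). Hence $\boldsymbol\mu=\mathbf0$ is $(0,N-1)$ fault immune: deviations by up to $N-1$ utilities never raise the cost of a utility that does not deviate.*

*Remark.* For the piece-wise linear model, Theorems 1 and 2 together are the main theorem of [1]. They give the same three properties (uniqueness, efficiency and fault immunity) for every positive concave premium.

## IV. Main Results: Generalizations

### A. Correlated Errors

**Theorem 3.** *Let the errors be jointly Gaussian, with $\operatorname{Cov}(X_i,S)>0$ for every $i$. This holds when the variances are positive and the correlations are non-negative. Then the conclusions of Lemma 2 and of Theorems 1 and 2 hold, under the same conditions on $g$.*

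### B. Bidding Curves

Now the day-ahead price $q>0$ is uncertain, and a strategy is a piece-wise continuous curve $\mu_i(q)$. As in [1], the premium is either $p(x)+bq\operatorname{sgn}x$ or $q(a_1x+b\operatorname{sgn}x)$.

Utility $i$ averages its per-unit cost over $q$ against its own positive density $w_i$. The social cost is averaged against a positive density $w$. These averages are assumed finite. Call a curve *regular* if at each point it is continuous from at least one side. This is the continuity condition used for uniqueness in [1].

**Theorem 4.** *Let the errors be as in Theorem 1 or Theorem 3.*

1. *The monotonicity statements of Theorems 1(1) and 2 hold for curves, with absolute values compared at every $q$. The strict statements hold when the comparison is also strict on an interval. In particular, the zero profile is an efficient equilibrium, and it is $(0,N-1)$ fault immune if the premium is concave.*
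2. *If the premium is convex, or concave and positive, the zero profile is the only equilibrium made of regular curves.*

*Remark.* A positive price-dependent load $D_i(q)$ only rescales the positive weight given to each price, so the proof also covers flexible loads.

## V. Conclusion

The equilibrium theorem of [1] follows from a reflection identity and from each utility's ability to choose the expected total mismatch. The same proof serves for linear and nonlinear premiums and for independent and Gaussian errors. It relies on the symmetry of both errors and prices, and we make no claim about asymmetric models.

## Appendix A. Summary of the Results

| Property or setting | In [1] | Here |
|---|---|---|
| Existence | Corollary 1, Theorem 6(1) | Theorem 1(1) |
| Uniqueness | Theorems 3, 6(2) | Theorem 1(2) |
| Efficiency | Theorems 4, 6(3) | Theorem 2(1) |
| Fault immunity | Theorems 5, 6(4) | Theorem 2(2) |
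| Gaussian errors | Theorem 7 | Theorem 3 |
| Bidding curves | Theorems 8, 9 | Theorem 4 |

The hypothesis of [1, Theorem 6(2)] makes the premium convex. Each alternative in [1, Theorem 6(4)] makes it concave, with either $b>0$ or strict concavity. The word "non-increasing" in [1, Theorem 6(3)] is a misprint for "non-decreasing," as the rest of that statement shows.

We do not need the cost formula, the best-response intervals or the rank computation of [1]. Its Corollary 2, on the effect of the error variances, is not treated here.

## Appendix B. Proofs

### A. Proof of Lemma 1

Suppose first that $Z$ is a single summand, with density $f$. Evenness is clear. For $0\le s<t$, reflecting about $(s+t)/2$ gives

$$\mathbb E\,u(t+Z)-\mathbb E\,u(s+Z)=\int_{(s+t)/2}^{\infty}\big[u(x)-u(s+t-x)\big]\big[f(x-t)-f(x-s)\big]\,dx .$$

On this range $|s+t-x|<x$ and $|x-t|<x-s$, so both brackets are non-negative.

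If $u$ is strict, the first bracket is positive. The second has integral $\mathbb P(|Z|<(t-s)/2)>0$, so the difference is positive.

If $Z$ is strictly unimodal, the second bracket is positive. A zero difference then forces $u(x)=u(x-s-t)$ for almost all $x>s+t$. Being monotone, $u$ is then constant on $(0,\infty)$.

For several summands, average over them one at a time, starting with a strictly unimodal one if there is one. The intermediate averages are finite. Indeed, normalize $u(0)=0$. Then $0\le u(x)\le u(x+y)+u(x-y)$, so $\mathbb E\,u(t+Z')\le2\,\mathbb E\,u(t+Z)$ for each partial sum $Z'$. ∎

### B. Proof of Lemma 2

Let $Y=S-X_i$, which is symmetric and independent of $X_i$.

**(1)** The function $xg(x)$ is a bowl, and it is strict if $g$ is positive. Lemma 1 gives the claims on $W$.

The function $\varphi(y)=\mathbb E\,g(y+Y)$ is finite, by Lemma 1's last estimate applied to $|g|$. It is odd and non-decreasing, so $y\varphi(y)$ is a bowl. If $g$ is positive and $y>0$, then

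$$2\varphi(y)=\mathbb E[g(Y+y)-g(Y-y)]>0,$$

because the integrand is non-negative, and is positive on the event $|Y|<y$, which has positive probability. In that case $y\varphi(y)$ is strict. Since $V_i(t)=\mathbb E[(t+X_i)\varphi(t+X_i)]$, Lemma 1 gives the claims on $V_i$. Replacing $Y$ by $S$ in the display gives $G(y)>0$.

**(2)** With $R=|X_i|$, we have $H_i(t)=\mathbb E\,\psi(t+Y)$, where

$$\psi(y)=\mathbb E[X_i\,g(y+X_i)]=\tfrac12\,\mathbb E\big[R\,\big(g(y+R)-g(y-R)\big)\big].$$

Note that $g$ is concave on $[0,\infty)$, since $g(0)=0\le g(0+)$. For $r>0$, the function $y\mapsto g(y+r)-g(y-r)$ is even. On $[r,\infty)$ it is an increment of a concave function. On $[-r,r]$ it equals $g(r+y)+g(r-y)$, which is even and concave. It is therefore non-increasing in $|y|$, and strictly decreasing if $g$ is strictly concave. So $-\psi$ is a bowl, strict in the latter case, and Lemma 1 passes these properties to $-H_i$.

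It remains to treat $b>0$ with some $X_k$ strictly unimodal. The function $H_i$ is linear in $g$, and both terms of (1) are concave premiums, so it suffices to prove strictness for $g=\operatorname{sgn}$. Then $\psi(y)=\mathbb E[R\,\mathbf 1_{\{R>|y|\}}]$. This is not constant on $(0,\infty)$, and it is strictly decreasing in $|y|$ if $k=i$. Lemma 1 gives strictness both when $k=i$ and when $k\ne i$. ∎

### C. Proof of Theorems 1 and 2

By (2) and (3), the costs in Theorems 1(1), 2(1) and 2(2) are increasing affine functions of $V_i(\mu_i)$, $W(m)$ and $H_j(m)$, respectively. These statements are therefore Lemma 2.

For uniqueness, let $\boldsymbol\mu$ be an equilibrium. Utility $i$ can move the total from $m$ to any $t$ by playing $\mu_i+t-m$. Hence

$$c_i\le(\mu_i+t-m)\,G(t)+H_i(t)\qquad\text{for all }i\text{ and }t. \tag{4}$$

*Step 1: the total is zero.* Take $t=0$ in (4) and add over $i$. As $G(0)=0$, this gives $W(m)\le W(0)$. Since $W$ is a strict bowl, $m=0$. In particular $c_i=H_i(0)$.

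*Step 2: each bias is zero.* For $\tau>0$, take $t=\pm\tau$ in (4), with sign opposite to that of $\mu_i$. Since $G$ is odd and $H_i$ is even,

$$(|\mu_i|-\tau)\,G(\tau)\le H_i(\tau)-H_i(0). \tag{5}$$

If $g$ is concave and positive, the right side is at most $0$ and $G(\tau)>0$, by Lemma 2. Thus $|\mu_i|\le\tau$ for every $\tau>0$, and $\mu_i=0$.

If $g$ is convex, add (5) over $i$ and use (3):

$$\Big(\sum_i|\mu_i|-(N-1)\tau\Big)\,G(\tau)\le W(\tau)-W(0). \tag{6}$$

Here $G(\tau)\ge a\tau$, because $g(x)-ax$ is odd and non-decreasing and $S$ is symmetric.

The bowl $u(x)=xg(x)$ is convex, because on $[0,\infty)$ it is continuous at $0$ and is a product of non-negative, non-decreasing convex functions for $x>0$. Since $W$ is even,

$$\frac{W(\tau)-W(0)}{\tau}=\mathbb E\,\frac{u(S+\tau)+u(S-\tau)-2u(S)}{2\tau}.$$

As $\tau\downarrow0$, the integrand decreases to $0$ whenever $u$ is differentiable at $S$. This happens almost surely, since $S$ has no atoms. Dominated convergence gives $W(\tau)-W(0)=o(\tau)$. Dividing (6) by $G(\tau)$ and letting $\tau\downarrow0$ yields $\sum_i|\mu_i|=0$. ∎

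### D. Proof of Theorem 3

Let $\beta_i=\operatorname{Cov}(X_i,S)/\operatorname{Var}S$. These numbers are positive and sum to $1$. The centered Gaussian variable $X_i-\beta_iS$ is independent of $S$. Hence, with $H(t)=\mathbb E[S\,g(t+S)]$,

$$H_i(t)=\beta_iH(t),\qquad V_i(t)=(1-\beta_i)\,tG(t)+\beta_iW(t).$$

Now $G$, $W$ and $H$ are the functions of a market with one utility whose error $S$ is strictly unimodal, and Lemma 2 applies to that market. Also $tG(t)$ is a bowl, since $G$ is odd and non-decreasing. So Lemma 2 holds for $V_i$ and $H_i$ too. The proof of Theorems 1 and 2 uses only Lemma 2, symmetry, and the fact that $S$ has no atoms. ∎

### E. Proof of Theorem 4

For (1), integrate over $q$ the inequalities already proved at each fixed price.

For (2), first note that $c_i$ is jointly continuous in the bids and in $q$. It is affine in $q$, and its coefficients are continuous in the bids by dominated convergence. Indeed, a monotone function has countably many jumps, $S$ has no atoms, and $|g(t+S)|\le|g(S-T)|+|g(S+T)|$ for $|t|\le T$.

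Take an equilibrium made of regular curves, and a price $q_0$ at which all of them are continuous. Suppose $\boldsymbol\mu(q_0)\ne\mathbf0$. By uniqueness at the price $q_0$, some utility $i$ strictly gains by adding a constant $d$ to $\mu_i(q_0)$. By continuity, the same shift is profitable throughout a compact interval around $q_0$. Adding $d$ to its curve on that interval lowers its average cost, because $w_i>0$. This contradicts equilibrium.

So the curves vanish wherever all of them are continuous. Such prices are dense, and one-sided continuity shows that the curves vanish everywhere. ∎
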